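# A DIRECT PROOF THAT LOADING TRIANGULAR NETWORKS IS HARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loading problem asks whether the nodes of a given network can be assigned functions so that the network reproduces a given list of examples. Answering a question of J.S. Judd, J. Šíma proved that this problem is NP-complete for triangular architectures with OR and NAND nodes. His proof passes through a variant of satisfiability in which the signs of the literals alternate, and it encodes each clause recursively. We give a direct reduction from ordinary satisfiability, in which a clause is encoded by writing down three bits for each variable. Neither the intermediate problem nor the recursion is needed. The argument also gives Šíma's extension to every subset of {0, 1, OR, AND, NOR, NAND} that contains {OR, NAND} or {AND, NOR}.

## 1. The Background of the Problem

Judd (1990) introduced loading as a model of supervised learning in a fixed feedforward network and showed that it is NP-complete in general. Blum and Rivest (1992) proved hardness for a network of only three threshold nodes, and further results of this kind are surveyed by Šíma (2002). To isolate the role of depth, Judd asked about a very plain family of deep networks, the triangles of two-input nodes. Šíma (1994) proved that loading them with OR and NAND functions is NP-complete. Pyramidal architectures were later studied by de Souto and de Oliveira (1999) and Windisch (2005), whose proofs we have not examined. Šíma's proof is the only one we know for triangles, and it is our point of comparison.

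In that proof, every other node of the first layer represents a variable. The functions of the nodes in between are unknown, so these nodes are neutralized by being shown only the pairs 01 and 10. This restriction links neighbouring parts of an example. It forces the pairs 11 and 00, which represent positive and negative literals, to occur alternately. A lemma is therefore needed to show that satisfiability remains hard when signs alternate in every clause. Moreover, each clause has to be encoded by a recursion in three stages, each with two cases, which keeps track of the current sign.

We instead force the nodes in between to compute OR. A constant 1 at one input then neutralizes such a node whatever appears at the other input. The literals of a clause can thus be written down independently of each other, separated by ones, and both the lemma and the recursion disappear. For any formula in conjunctive normal form with $n$ variables we obtain depth $3n-1$, whereas Šíma's lemma adds a variable, and hence two layers, for each pair of consecutive literals of equal sign.

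Several ingredients are taken from Šíma (1994): a single alternating example with response 0, the representation of truth values by NAND and OR and of literals by 11 and 00, the comparison of first-layer outputs, and the configuration of the upper layers. Our forcing examples have the shape of his examples for one-literal clauses, which he uses to fix auxiliary variables. What is new is their use to make constant separators possible. The only result we assume is the NP-completeness of satisfiability.

## 2. Triangular Architectures and Their Loading

The **triangular architecture** of depth $d$ has layers $1,\ldots,d$, where layer $\ell$ contains $d+1-\ell$ nodes. We regard the $d+1$ input bits as layer 0. Node $j$ of a layer reads the values at positions $j$ and $j+1$ of the preceding layer. The single node of layer $d$ gives the output.

A **task** $T$ is a finite set of **items** $(\sigma,\rho)$, where $\sigma\in\{0,1\}^{d+1}$ is the **stimulus** and $\rho\in\{0,1\}$ is the **response**. Fix a **node function set** $\mathcal F$ of two-input Boolean functions. A **configuration** assigns a member of $\mathcal F$ to each node. It **performs** $T$ if the network outputs $\rho$ on input $\sigma$ for every $(\sigma,\rho)\in T$. The **loading problem for triangular architectures** (LTA) is to decide, given $(d,T)$, whether such a configuration exists. If it does, $(d,T)$ is called **performable**.

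Our main case is $\mathcal F=\{\mathrm{OR},\mathrm{NAND}\}$. Recall that OR outputs 0 exactly on the pair 00, and NAND outputs 0 exactly on the pair 11.

## 3. The Hardness of Loading Triangular Architectures

An instance of the **satisfiability problem** (SAT) is a list of clauses over variables $x_1,\ldots,x_n$, $n\ge1$. A **clause** is a set of **literals** $x_i$ or $\neg x_i$. It is NP-complete to decide whether some truth assignment makes at least one literal of every clause true (Cook 1971; Karp 1972). Clauses containing both $x_i$ and $\neg x_i$ are always satisfied, and we discard them.

**Theorem** (Šíma 1994)

*For the node function set $\{\mathrm{OR},\mathrm{NAND}\}$, LTA is NP-complete.*

**Proof:**

Given an instance of SAT, put $d=3n-1$, so that stimuli have $3n$ bits. We call node $3i-2$ of the first layer the **variable node** of $x_i$. It reads bits $3i-2$ and $3i-1$. The other $2n-1$ nodes of the first layer are the **separators**. Each separator reads a bit whose position is a multiple of 3.

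The task $T$ has three kinds of items, and it can clearly be written down in polynomial time.

I) The item $(a,0)$, where $a=0101\ldots$ is the alternating word of length $3n$.

II) For each separator $j$, the item $(b_j,1)$, where

$$b_j=\ldots0101\,\mathbf{00}\,1010\ldots$$

has zeros at positions $j$ and $j+1$, and any other two adjacent bits differ.

III) For each clause $C$, the item $(w_C,1)$, where

$$w_C=u_1\,1\;u_2\,1\;\cdots\;u_n\,1,\qquad
u_i=\begin{cases}11&\text{if }x_i\in C,\\ 00&\text{if }\neg x_i\in C,\\ 01&\text{otherwise.}\end{cases}$$

On $w_C$, the variable node of $x_i$ reads $u_i$, and every separator reads at least one 1.

For example, the formula $(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)\wedge(\neg x_2)$ gives $d=5$, the separators $2,3,5$, and the task

$$\begin{array}{rlll}
\text{I)}&(010101,\,0),\\
\text{II)}&(1\mathbf{00}101,\,1),&(01\mathbf{00}10,\,1),&(0101\mathbf{00},\,1),\\
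\text{III)}&(\mathbf{11}1\mathbf{11}1,\,1),&(\mathbf{00}1\mathbf{00}1,\,1),&(\mathbf{01}1\mathbf{00}1,\,1).
\end{array}$$

Suppose first that some configuration performs $T$. On $a$, every first-layer node reads 01 or 10 and outputs 1. The first-layer outputs determine the output of the network, and $a$ has response 0. Hence

$$\text{on each stimulus with response 1, some first-layer node outputs 0.}\tag{$*$}$$

On $b_j$, only node $j$ reads two equal bits, and it reads 00. By $(*)$, every separator therefore computes OR. So on $w_C$ all separators output 1, and $(*)$ says that the variable node of some $x_i$ outputs 0. Either this node computes NAND and $x_i\in C$, or it computes OR and $\neg x_i\in C$. We thus satisfy every clause by making a variable true exactly when its node computes NAND.

Conversely, take a satisfying assignment. Give NAND to the nodes of the true variables and OR to the rest of the first layer. Then node $j$ outputs 0 on $b_j$, the variable node of any true literal of $C$ outputs 0 on $w_C$, and no first-layer node outputs 0 on $a$. Give NAND to the whole second layer, which exists because $d\ge2$, and OR to all higher layers. The second layer contains a 1 exactly when the first contains a 0, and the network outputs the disjunction of the second layer. This configuration therefore performs $T$, and we have shown that LTA is NP-hard.

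It remains to check membership in NP. An empty task is always performable. Any other instance has length greater than $d$, so in polynomial time we can guess the $d(d+1)/2$ node functions and evaluate the network on all stimuli. □

**Corollary** (Šíma 1994)

*Let $\mathcal F\subseteq\{0,1,\mathrm{OR},\mathrm{AND},\mathrm{NOR},\mathrm{NAND}\}$ contain $\{\mathrm{OR},\mathrm{NAND}\}$ or $\{\mathrm{AND},\mathrm{NOR}\}$. Then LTA is NP-complete for $\mathcal F$.*

**Proof:**

Membership in NP is proved as before. If $\{\mathrm{OR},\mathrm{NAND}\}\subseteq\mathcal F$, we use the same task $T$, which is still performable when the formula is satisfiable.

Suppose that a configuration over $\mathcal F$ performs $T$. All six functions are symmetric, so on $a$ a first-layer node with function $f$ outputs $f(0,1)$. On each stimulus with response 1, some first-layer node must output a different value than it does on $a$. This can only be an OR or NOR node reading 00, or an AND or NAND node reading 11. Now replace, in the first layer, AND by NAND, and NOR and the constants by OR. The result is a layer of OR and NAND nodes with property $(*)$. This is all that the proof of the theorem used to obtain a satisfying assignment.

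If $\{\mathrm{AND},\mathrm{NOR}\}\subseteq\mathcal F$, consider the dual functions $f^*(y,z)=\neg f(\neg y,\neg z)$. Duality exchanges OR with AND, NAND with NOR, and 0 with 1, so the first case applies to $\mathcal F^*=\{f^*:f\in\mathcal F\}$. Dualizing all nodes and complementing the stimulus complements every value in the network. Hence complementing all stimulus and response bits reduces LTA for $\mathcal F^*$ to LTA for $\mathcal F$. □
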